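# Worst-Case Error Growth of Normalized-Gradient Estimation in Sensor Networks: The Role of Longest Paths and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast bounded disturbances can make the error grow in the discrete-time distributed adaptive estimator of Wafi, Montazeri Hedesh and Siami, with its residual computed from the network errors. We assume that the source, the local observers and the coupling operator are Schur stable. The worst case is taken over bounded inputs and disturbances, starting from exact estimates. For every such network and every adaptation gain $\gamma\in(0,2)\setminus\{1\}$, the error of a node at time $k$ grows as $k^{D/2+o(1)}$, where $D$ is the length of the longest walk from the source to that node. On or downstream of a cycle, it grows faster than every polynomial and at most exponentially. One fixed three-state source attains exponential growth on every graph with a cycle, for every $\gamma\in(0,2)$. For controllable sources the error can be unbounded even when the disturbance tends to zero, so the input-to-state stability (ISS) bound claimed for this estimator is false. We also obtain matching bounds for the estimator with parameter projection, on acyclic graphs for $\gamma\neq1$ and in the three-state example for small disturbances.

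## 1 Introduction

In a network of adaptive observers, the estimates of one node become the regressor of the next. A parameter error therefore affects its own node and also multiplies every error arriving from upstream. How strongly this compounds is a basic robustness question for distributed estimation.

Wafi, Montazeri Hedesh and Siami [1] proposed a normalized gradient law for a partially unknown linear source. Their Theorem 6 asserts that, if a network coupling operator is Schur stable, the asymptotic error is at most proportional to the disturbance bound. The recent extensions [2, 3] treat nonlinear sources with other adaptive laws. Their ISS estimates take a bound on the adaptive predictor mismatch as a hypothesis.

For a single adaptive system, the danger of unmodified gradient laws is classical. Bounded disturbances cause parameter drift [4, 5], bursts [6] and unbounded signals [7]. Tsakalis [8] used bursting scenarios to bound the worst-case performance of a wide class of estimators from below. Parameter projection is a standard remedy [9, 10]. To our knowledge, this literature does not determine how the growth of the error depends on a communication graph.

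We determine that dependence for the law of [1] with a stable source. This shows how much any corrected analysis of that law can guarantee.

**Our main contributions are** as follows, all under the stability conditions of Assumption 1.

1. For every source, every graph and $\gamma\ne1$, the worst-case growth exponent at a node equals half the length of the longest walk reaching it from the source (Theorems 1 and 2). The weights and gains do not affect it.
2. On every graph with a cycle, a fixed three-state source has worst-case error $\exp(\Theta(\delta_*^2k))$, where $\delta_*$ is the disturbance bound. No stable source has a larger order of growth (Theorems 1 and 3).
3. The ISS bound fails for every controllable source, on every graph and from every initial state (Corollary 1).
4. With projection onto a ball of radius $R$, the worst ultimate error is $\Theta(R^D)$ at finite depth $D$ when $\gamma\neq1$. It is $\exp(\Theta(R^2))$ in the cyclic three-state example with small disturbances (Theorem 4). A further example diverges despite projection, although it is bounded under global normalization (Proposition 1).

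**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\mathbf e_j$ for a standard basis vector, $\mathbf 1$ for the vector of ones, and $\otimes$ for the Kronecker product. A bar denotes stacking over the sensing nodes.

## 2 Communication Network

Agent $0$ is the source and agents $1,\dots,m$ are sensing nodes. Node $i$ receives from agent $j$ when $w_{ij}>0$, and all other weights are zero. As in [1], we assume that $\sum_{j=0}^m w_{ij}=1$ and that every node is reachable from the source. Put
$$W=[w_{ij}]_{i,j=1}^m,\qquad d_i=(W\mathbf 1)_i,\qquad \mathbb L=I_m-W,\qquad \Omega=\mathbb L\otimes I_n .$$
By reachability, $W$ has spectral radius less than one, so $\Omega$ is invertible.

The *depth* $D_i\in\{1,2,\dots,\infty\}$ is the supremum of the lengths of directed walks from the source to node $i$. It is infinite exactly when $i$ lies on or downstream of a directed cycle. A two-way link counts as a cycle. For $l\ge1$,
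$$D_i\ge l+1\iff D_j\ge l\text{ for some }j\geq 1\text{ with }w_{ij}>0\iff (W^l\mathbf 1)_i>0. \tag{1}$$

## 3 Problem Formulation

### 3.1 Source, Observers and Adaptive Law

The source has state $x_{0,k}\in\mathbb R^n$ and input $u_k\in\mathbb R^p$, with $p\ge1$. The source and the observers of [1] are
$$
\begin{aligned}
x_{0,k+1}&=A_0x_{0,k}+B_0u_k+\delta_k,\\
x_{i,k+1}&=S_ix_{i,k}+(\hat A_{i,k}-S_i)z_{i,k}+\hat B_{i,k}u_k,\qquad z_{i,k}=\sum_{j=0}^m w_{ij}x_{j,k}.
\end{aligned}
$$
Define the tracking error $\xi_i=x_i-x_0$, the local error $e_i=x_i-z_i$, the regressor $\eta_i=(z_i,u)$, and the parameter error
$$\Xi_i=[\Phi_i,\Psi_i]=[\hat A_i-A_0,\ \hat B_i-B_0].$$
The coupling operator is $\mathcal S=\Omega\,\mathrm{diag}\{S_i\}+W\otimes A_0$. With the residual
$$\bar\epsilon_k=\Omega^{-1}(\bar e_{k+1}-\mathcal S\bar e_k), \tag{2}$$
the adaptive law is
$$\Xi_{i,k+1}=\Xi_{i,k}-\gamma\,\frac{\epsilon_{i,k}\eta_{i,k}^\top}{N_{i,k}},\qquad N_{i,k}=\max\{\varphi,\|\eta_{i,k}\|^2\}. \tag{3}$$

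**Remark 1.** In [1] the residual is introduced without disturbances, where (2) equals $\Xi_i\eta_i$ at each node. With disturbances the two expressions differ. We use (2), the one formed from observed errors. It involves $A_0$ through $\mathcal S$. On a star graph, or when $A_0$ equals its nominal value $A_*$, it can be evaluated from nominal data. Our results include both cases.

**Assumption 1.** The matrices $A_0,S_1,\dots,S_m$ and $\mathcal S$ are Schur stable, $0<\gamma<2$, and $\varphi>0$.

These are the standing conditions of [1], together with stability of the source.

### 3.2 Worst-Case Error

Fix $u_*>0$ and $0<\delta_*\le1$. A signal pair is *admissible* if $\|u_k\|\le u_*$ and $\|\delta_k\|\le\delta_*$ for all $k$. As in [1], persistent excitation is not assumed. The closed-loop state is $\chi=(x_0,\bar\xi,\Xi_1,\dots,\Xi_m)$.

**Main objective:** Determine the growth of
$$E_i(k)=\sup\Big\{\max_{t\le k}\|\xi_{i,t}\|\ :\ \chi_0=0,\ (u,\delta)\text{ admissible}\Big\}.$$

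Thus every node starts with the exact state and the exact model. Since $\bar e=\Omega\bar\xi$, the worst-case value of $\|\bar e\|$, the criterion in [1], is within constant factors of $\max_iE_i(k)$.

Positive constants $c,C$, and those implicit in asymptotic notation, may change from line to line. They may depend on the graph, the true and nominal matrices, the $S_i$, and $\gamma,\varphi,u_*$. They do not depend on $k$, $\delta_*$, or the size parameters $P,Q,R$ below.

## 4 Error Growth under the Normalized Gradient Law

### 4.1 Error Dynamics and Upper Bounds

Since $z_i=x_0+\sum_{j\ge1}w_{ij}\xi_j$, subtracting the source from the observer gives
$$\xi_{i,k+1}=S_i\xi_{i,k}+(A_0-S_i)\sum_{j\ge1}w_{ij}\xi_{j,k}+\Xi_{i,k}\eta_{i,k}-\delta_k. \tag{4}$$
The linear part of (4) is $\mathcal M=\mathrm{diag}\{S_i\}\Omega+W\otimes A_0$. As $W$ commutes with $\mathbb L$, we have $\mathcal M=\Omega^{-1}\mathcal S\Omega$. Hence
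$$\bar\xi_{k+1}=\mathcal M\bar\xi_k+\bar\epsilon_k,\qquad \epsilon_{i,k}=\Xi_{i,k}\eta_{i,k}-\delta_k. \tag{5}$$

Write $y=(x_0,\bar\xi)$. Fix a norm $|\cdot|_*$ in which $\mathrm{diag}\{A_0,\mathcal M\}$ has induced norm $\lambda_0<1$, and put
$$\lambda=\frac{1+\lambda_0}{2},\qquad Y_k=1+|y_k|_*,\qquad \mu_k^2=\sum_i\frac{\|\epsilon_{i,k}\|^2}{N_{i,k}}.$$
The first lemma adapts standard estimates from adaptive control [9–11].

**Lemma 1.** *Under Assumption 1, every admissible trajectory satisfies*
$$\|\Xi_{i,k+1}\|^2\le\|\Xi_{i,k}\|^2-\frac{\gamma(2-\gamma)}2\frac{\|\epsilon_{i,k}\|^2}{N_{i,k}}+\frac{2\gamma}{2-\gamma}\frac{\|\delta_k\|^2}{N_{i,k}}. \tag{6}$$
*Moreover, for $k_0\le k$,*
$$Y_k\le \Pi_{k_0,k}Y_{k_0}+C\sum_{\tau=k_0+1}^k\Pi_{\tau,k},\qquad \Pi_{\tau,k}=\lambda^{k-\tau}\exp\Big(C\sum_{t=\tau}^{k-1}\mu_t^2\Big). \tag{7}$$

**Theorem 1.** *Under Assumption 1, $E_i(k)\le C\exp(C\delta_*^2k)$ at every node. If $D_i<\infty$, then*
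$$E_i(k)\le C(1+\delta_*^2k)^{D_i/2}.$$

### 4.2 The Exact Growth Exponent

The lower bound has two stages. First, a small input correlated with the disturbance produces a large error in $\hat B_i$. This is the classical drift mechanism [4, 5]. We space its pulses so that all nodes acquire almost the same error, whatever the graph and the observer matrices.

**Lemma 2.** *Let Assumption 1 hold, let $v\in\mathbb R^n$ be a unit vector, and let $P\ge C$. Put $J=\lceil4\varphi P^2/(\gamma\delta_*^2)\rceil$. An admissible pair of length at most $CJ\log J$ steers $\chi$ from zero to a state with*
$$\|y\|+\max_i\big\|\Xi_i-[0,\ Pv\mathbf e_1^\top]\big\|\le CP^{-2}, \tag{8}$$
*while $\|\Xi_i\|\le P+1$ throughout. If $A_0$ and $\mathcal S$ are nilpotent, the length can be at most $CJ$, with the left side of (8) equal to zero.*

Next, two input samples transfer part of this error into $\hat A_i$. Each link of a longest walk then contributes another factor of order $P$.

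**Lemma 3.** *Let Assumption 1 hold, and fix an integer $j\ge1$. Suppose that $\gamma\ne1$ or $j\le2$. There are $c_j,C_j>0$ with the following property. For $P\ge C_j$, an admissible pair of length $j+1$ with $\delta=0$ steers the state (8) to one in which*
$$\|\xi_i\|\ge c_jP^j\quad\text{for every }i\text{ with }D_i\ge j.$$

**Theorem 2.** *Let Assumption 1 hold and let $\gamma\ne1$. For each integer $1\le j\le D_i$, there are $c_j,C_j>0$ such that*
$$E_i(k)\ge c_j\Big(\frac{\delta_*^2k}{\log k}\Big)^{j/2}\quad\text{whenever }k\ge3\text{ and }\frac{\delta_*^2k}{\log k}\ge C_j. \tag{9}$$
*Consequently, for every fixed $\delta_*$,*
$$\lim_{k\to\infty}\frac{\log E_i(k)}{\log k}=\frac{D_i}2,$$
*including when $D_i=\infty$. If $A_0$ and $\mathcal S$ are nilpotent and $D_i<\infty$, then $E_i(k)=\Theta\big((\delta_*^2k)^{D_i/2}\big)$ for $\delta_*^2k\ge C$.*

For $\gamma=1$, the proof gives (9) for $j\le\min\{D_i,2\}$. We do not determine the general exponent at that gain.

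### 4.3 Exponential Growth on Graphs with Cycles

By (6), large normalized residuals use up the parameter error that causes them. Exponential growth is obtained by spending this error slowly. The following data allow that on every graph with a cycle:
$$A_0=\begin{bmatrix}0&0&0\\0&0&0\\0&1&0\end{bmatrix},\qquad B_0=[\,0\ \ I_3\,]\in\mathbb R^{3\times4},\qquad S_i=0. \tag{10}$$
The source is controllable and $A_0^2=0$. Also $\mathcal S=W\otimes A_0$ satisfies $\mathcal S^2=0$ on every graph.

**Theorem 3.** *Consider (10) on any graph of Section 2, with any $\gamma\in(0,2)$ and $\varphi>0$. If $D_i=\infty$ and $\delta_*^2k\ge C$, then*
$$\exp(c\,\delta_*^2k)\le E_i(k)\le\exp(C\delta_*^2k).$$

The proof stores a parameter error of size $Q$ in $O(Q^2/\delta_*^2)$ steps. It then places the direction of the regressor near an attracting orbit of period two. There the signal grows geometrically for order $Q^2$ steps. Slow–fast analysis of single adaptive loops is classical; see España and Praly [12]. Here the scale invariance of (3) lets one such loop describe the whole network exactly.

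### 4.4 Failure of Input-to-State Stability

The signals above depend on the horizon. The next lemma, a standard excitation argument, allows them to be joined into one trajectory.

**Lemma 4.** *Let Assumption 1 hold and let $(A_0,B_0)$ be controllable. From any state, a finite admissible pair with $\delta=0$ steers $\chi$ into any prescribed neighborhood of zero.*

**Corollary 1.** *Under the assumptions of Lemma 4, from every initial state there is an admissible pair such that*
$$\delta_k\to0,\qquad \limsup_{k\to\infty}\min_i\|\xi_{i,k}\|=\infty,\qquad \limsup_{k\to\infty}\|\bar e_k\|=\infty .$$

This disproves [1, Theorem 6] for the residual (2). The proof there infers geometric contraction of a Lyapunov function from a decrease proportional to $\|\bar e_k\|^2$. That function also contains the parameter errors, which $\|\bar e_k\|^2$ does not control.

## 5 Error Bounds under Parameter Projection

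### 5.1 Dependence on the Projection Radius

A natural repair uses the nominal model. After each update (3), project $[\hat A_i,\hat B_i]$ onto the Frobenius ball of radius $R$ centered at $[A_*,B_*]$. Assume that this ball contains the true parameters and the initial estimates. Let $U_i(R)$ be the supremum of $\limsup_k\|\xi_{i,k}\|$ over initial states and admissible pairs.

**Theorem 4.** *Under Assumption 1, there are $R_0,\delta_\circ>0$ such that the following hold for $R\ge R_0$.*

1. *If $D_i<\infty$ and $\gamma\ne1$, then $cR^{D_i}\le U_i(R)\le CR^{D_i}$.*
2. *If $D_i=\infty$ and $\gamma\ne1$, then $U_i(R)$ grows faster than every power of $R$.*
3. *If $\delta_*\le\delta_\circ$, then $U_i(R)\le\exp(CR^2)$.*
4. *If $D_i=\infty$ and the data are (10), then $U_i(R)\ge\exp(cR^2)$.*

*The lower bounds in items 1 and 2 require in addition that $(A_0,B_0)$ be controllable. All the lower bounds are achieved from every initial state by disturbances that tend to zero.*

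The lower bounds do not decrease with $\delta_*$. Projection therefore does not restore ISS for these radii.

### 5.2 Local versus Global Normalization

To distribute the algorithm, [1] replaces the global normalization $N_k=\max\{\varphi,\sum_j\|\eta_{j,k}\|^2\}$ by $N_{i,k}$. The next example shows that this replacement can destroy boundedness. It also shows that the restriction on $\delta_*$ in Theorem 4 is needed.

**Proposition 1.** *Take the cyclic network of [1]: four nodes, each with weight $0.4$ on the source and $0.3$ on each of its two neighbors. Let $n=p=1$, $A_0=A_*=S_i=0$, $B_0=B_*=1$, $\gamma=1$, $\varphi=0.01$ and $R\ge2.5$.*

1. *For $u_k\equiv0$ and $\delta_k\equiv1/4$, the projected law has a trajectory with $\|\bar\xi_k\|\ge c\,(1.2)^k$.*
2. *If every node uses $N_k$ instead, every admissible trajectory of the projected law is bounded.*

## 6 Application to the Benchmark Networks

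The discrete-time experiments in [1] use $S_i=0.5I_2$, $\gamma=1.3$, $\varphi=0.01$, and the nominal model
$$A_*=\begin{bmatrix}0.9&0.1\\-0.1&0.95\end{bmatrix},\qquad B_*=\begin{bmatrix}0.05\\0.10\end{bmatrix}.$$
Let the source equal this model. Each eigenvalue $a$ of $A_*$ satisfies $|a|^2=0.865$ and $|a-0.5|^2=0.19$. On all three graphs of [1], $W$ has spectral radius at most $0.6$. Hence $\mathcal S=0.5I+W\otimes(A_*-0.5I)$ has spectral radius below $0.77$. Also $\det[B_*,A_*B_*]=-0.001$, so the source is controllable. Theorems 2 and 4 give the following.

| Graph ($m=4$) | Largest depth | $\max_iE_i(k)$ | $\max_iU_i(R)$ |
|---|---|---|---|
| Star | $1$ | $k^{1/2+o(1)}$ | $\Theta(R)$ |
| Path | $4$ | $k^{2+o(1)}$ | $\Theta(R^4)$ |
| Cyclic | $\infty$ | superpolynomial | superpolynomial |

The cyclic graph converges faster than the path in the simulations of [1]. In worst-case growth the order is reversed, even though every node of the cyclic graph measures the source.

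## 7 Conclusion and Future Work

For stable sources and $\gamma\neq1$, the longest walk from the source determines the worst-case growth exponent of the estimator (2)–(3). Cycles make the growth superpolynomial and can make it exponential. Adding links never lowers the exponent. Among subgraphs with renormalized weights, a shortest-path tree minimizes it at all nodes at once.

Three questions remain open: the general exponent at $\gamma=1$, whether the logarithm in (9) can always be removed, and which sources besides (10) attain exponential growth.

## Appendix A: Proofs

A superscript $+$ denotes the value at the next step. We use the constants
$$r=\min\{u_*,\sqrt\varphi/2\},\qquad \omega=\gamma r^2/\varphi .$$

**Proof of Lemma 1.** Drop the indices. Since $\Xi\eta=\epsilon+\delta$ and $\|\eta\|^2\le N$, expanding (3) gives
$$\|\Xi^+\|^2\le\|\Xi\|^2-\gamma(2-\gamma)\frac{\|\epsilon\|^2}N+2\gamma\frac{\|\epsilon\|\|\delta\|}N .$$
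Young's inequality yields (6).

Next, $\|\bar\epsilon\|\le\mu\max_i\sqrt{N_i}\le C\mu Y$. By (5) and boundedness of the inputs,
$$Y^+\le(\lambda_0+C\mu)Y+C.$$
Young's inequality also gives $C\mu\le(\lambda-\lambda_0)+C'\mu^2$. Therefore $Y^+\le\lambda e^{C''\mu^2}Y+C$, and iteration proves (7). ∎

**Proof of Theorem 1.** Sum (6) from $\chi_0=0$, using $N_i\ge\varphi$. This gives
$$\max_{t\le k}\|\Xi_{i,t}\|^2\le C\delta_*^2k,\qquad \sum_{t<k}\mu_t^2\le C\delta_*^2k .$$
The second estimate and (7) prove the exponential bound.

For finite depth, put $K=(1+\delta_*^2k)^{1/2}$ and use induction on $D_i$. Every sensing in-neighbor of $i$ has depth at most $D_i-1$, and there is none if $D_i=1$. The source state is bounded. Thus, up to time $k$, we have $\|\eta_i\|\le CK^{D_i-1}$. All terms on the right of (4) other than $S_i\xi_i$ are then $O(K^{D_i})$. Stability of $S_i$ completes the induction. ∎

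**Proof of Lemma 2.** Put
$$s=\frac{\delta_*}{2P},\qquad g=\frac{\varphi P}{\gamma sJ}\le\frac{\delta_*}2. \tag{11}$$
Use $J$ blocks, indexed by $j=0,\dots,J-1$. Block $j$ consists of the pulse
$$u=s\mathbf e_1,\qquad \delta=(jPs/J+g)v,$$
followed by $T$ steps with $u=0$ and $\delta=0$. This pair is admissible for large $P$.

After $j$ pulses, write $\Delta_i=\Xi_i-[0,(jP/J)v\mathbf e_1^\top]$. At the next pulse, $\epsilon_i=\Delta_i\eta_i-gv$. If $\|\eta_i\|^2\le\varphi$, the identity $\gamma gs/\varphi=P/J$ gives
$$\Delta_i^+=\Delta_i\Big(I-\frac{\gamma\eta_i\eta_i^\top}\varphi\Big)+\frac{\gamma g}\varphi[vz_i^\top,\ 0]. \tag{12}$$
During a pause, $\Delta_i^+=\Delta_i(I-\gamma\eta_i\eta_i^\top/N_i)$. Both right-hand factors have spectral norm at most one. Hence pauses do not increase $\|\Delta_i\|$, and a pulse increases it by at most $C_0|y|_*$ for a constant $C_0$.

We claim that, at the start of block $j$,
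$$|y|_*\le J^{-2},\qquad \|\Delta_i\|\le C_0jJ^{-2}. \tag{13}$$
This holds for $j=0$. Suppose it holds for $j$. Since $J\ge2\varphi P^2$, we have $\|\eta_i\|^2\le CJ^{-4}+s^2\le\varphi$ for large $P$. Thus (12) gives the second bound for $j+1$.

After the pulse, $|y|_*\le C_1$ for a constant $C_1\geq1$. During the pause, $\epsilon_i=\Phi_iz_i$ with $\|\Phi_i\|\le C_0/J$. For large $P$ this implies $|y^+|_*\le\lambda|y|_*$. The choice
$$T=\big\lceil\log(C_1J^2)/\log(1/\lambda)\big\rceil$$
restores the first bound. At $j=J$, (13) gives (8). The bounds on the length and on $\|\Xi_i\|$ follow.

In the nilpotent case take $T=n(m+1)$. If $y=0$ and $\Delta_i=0$ at a pulse, then $z_i=0$ and (12) leaves $\Delta_i=0$. The residuals vanish during the pause, and nilpotency returns $y$ to zero. ∎

**Proof of Lemma 3.** Label the initial time $-1$. Take $\delta=0$ and
$$u_{-1}=(r/P)\mathbf e_1,\qquad u_0=r\mathbf e_1,\qquad u_l=0\quad(l\ge1).$$
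All limits are as $P\to\infty$, uniformly over states satisfying (8). The source state stays bounded, and (6) gives $\|\Xi_i\|=O(P)$.

At time $-1$, we have $\eta_i=o(1)$ and $\epsilon_i=rv+o(1)$. The parameters change by $o(1)$. At time $0$, therefore,
$$x_0=o(1),\qquad \xi_i=rv+o(1),\qquad z_i=d_irv+o(1).$$
Now $\|\eta_i\|^2\le2r^2+o(1)<\varphi$ and $\epsilon_i=Prv+o(1)$. It follows that
$$\xi_{i,1}=Prv+o(P),\qquad \Phi_{i,1}=-\omega Pd_ivv^\top+o(P). \tag{14}$$

Define $\pi_1=\mathbf 1$, $a_1=r$, and
$$\pi_{l+1}=\mathrm{diag}\{d_i\}W\pi_l,\qquad a_{l+1}=-\omega(1-\gamma)^{l-1}a_l,$$
where $(1-\gamma)^0=1$. By (1), $\pi_{l,i}>0$ exactly when $D_i\ge l$. The hypothesis on $\gamma$ and $j$ ensures $a_l\ne0$ for $l\le j$. We show that, for $1\le l\le j$,
$$
\begin{aligned}
\xi_{i,l}&=P^la_l\pi_{l,i}v+o(P^l)&&\text{for all }i,\\
\Phi_{i,l}&=-\omega(1-\gamma)^{l-1}Pd_ivv^\top+o(P)&&\text{if }D_i\ge l.
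\end{aligned}\tag{15}
$$

The case $l=1$ is (14). Assume (15) for some $l<j$. Then
$$z_{i,l}=P^la_l(W\pi_l)_iv+o(P^l),\qquad \xi_{i,l+1}=\Phi_{i,l}z_{i,l}+O(P^l).$$
If $D_i\le l$, then $(W\pi_l)_i=0$, so $\xi_{i,l+1}=o(P^{l+1})$, as required.

If $D_i\ge l+1$, substitution gives the first line of (15) for $l+1$. In this case $\|z_{i,l}\|\to\infty$ and its direction tends to $\pm v$. Hence $N_{i,l}=\|z_{i,l}\|^2$ and
$$\Phi_{i,l+1}=\Phi_{i,l}\big(I-\gamma vv^\top+o(1)\big).$$
This gives the second line. Taking $l=j$ proves the lemma. ∎

**Proof of Theorem 2.** Take $P=c'(\delta_*^2k/\log k)^{1/2}$, with $c'$ small. Then choose the threshold in (9) large enough for Lemmas 2 and 3 to apply. We have $J\le Cc'^2k/\log k$, so the two constructions together take at most $CJ\log J+j+1\le k$ steps. They give $E_i(k)\ge c_jP^j$, which proves (9).

For finite $D_i$, take $j=D_i$ and use Theorem 1. For infinite $D_i$, let $j$ be arbitrarily large. In the nilpotent case, use $P=c'\delta_*\sqrt k$ instead. ∎

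**Proof of Theorem 3.** The upper bound follows from Theorem 1. For the lower bound, let $w$ be the smallest positive entry of $W$, and put
$$H=\frac4w,\qquad \kappa=1-\frac\gamma2\in(0,1),\qquad \nu=\frac1\gamma+\frac12>1.$$
For large $Q$, define
$$b=\begin{bmatrix}1\\-\kappa H^2/Q\\H/Q\end{bmatrix},\quad b'=\begin{bmatrix}1/\nu\\-\kappa H^2/Q\\H/Q\end{bmatrix},\quad \beta=\Big(1-\frac1\nu\Big)Q,\quad \psi=-\frac Q\omega b'-\beta\mathbf e_1.$$
Then $\beta\mathbf e_1+Qb'=Qb$, and both $\beta$ and $\|\psi\|$ are $\Theta(Q)$.

*Step 1: storing the parameter error.* Apply the nilpotent case of Lemma 2 with $Pv=\psi$. This gives exactly $y=0$, $\Phi_i=0$ and $\Psi_i=\psi\mathbf e_1^\top$.

Now define $J,s,g$ as in Lemma 2 and (11), with $P=\beta$. For $j=0,\dots,J-1$, start from $y=0$ and $\Phi_i=(j\beta/J)\mathbf e_1\mathbf e_3^\top$, and apply three samples.

- Take $u=s\mathbf e_4$ and $\delta=0$. The residuals vanish. Afterwards $x_0=s\mathbf e_3$ and $\bar\xi=0$.
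- Take $u=0$ and $\delta=(j\beta s/J+g)\mathbf e_1$. Then $z_i=s\mathbf e_3$, $N_i=\varphi$ and $\epsilon_i=-g\mathbf e_1$. Each $\Phi_i$ increases by $(\beta/J)\mathbf e_1\mathbf e_3^\top$. Afterwards $x_0$ and all $\xi_i$ are multiples of $\mathbf e_1$.
- Take $u=0$ and $\delta=0$. Since $A_0\mathbf e_1=\Phi_i\mathbf e_1=0$, this returns $y$ to zero without changing the parameters.

These samples are admissible and leave $\Psi_i$ unchanged. At the end, $y=0$ and $\Xi_i=[\beta\mathbf e_1\mathbf e_3^\top,\ \psi\mathbf e_1^\top]$.

*Step 2: starting the burst.* From now on $\delta=0$. Apply $u=r\mathbf e_4$ and then $u=r\mathbf e_1$. At the second sample, $\eta_i=(r\mathbf e_3,r\mathbf e_1)$, so $N_i=\varphi$ and
$$\epsilon_i=r(\beta\mathbf e_1+\psi)=a_0b',\qquad a_0=-rQ/\omega .$$
Label the next time $l=0$. Then, for every $i$,
$$x_0=0,\qquad \xi_i=a_0b',\qquad \Phi_i=(\beta\mathbf e_1+Qb')\mathbf e_3^\top=Qb\mathbf e_3^\top. \tag{16}$$
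Set $u=0$ from this time on.

*Step 3: a single-loop recursion.* Starting from $q_0=a_0b'$ and $\theta_0=Q\mathbf e_3$, consider
$$q_{l+1}=(A_0+b\theta_l^\top)q_l,\qquad \theta_{l+1}=\theta_l-\gamma\frac{\theta_l^\top q_l}{\|q_l\|^2}q_l. \tag{17}$$
Put $\alpha_l=\theta_l^\top b$ and $\sigma_l=\theta_l^\top\mathbf e_3/Q$. For $l\ge1$, we write $q_l=a_l(b+t_l\mathbf e_3/Q)$. Since $\theta_0^\top b'=H$ and $b^\top b'/\|b'\|^2=\nu+O(Q^{-2})$, the first step gives
$$a_1=Ha_0,\quad t_1=-\kappa H,\quad \alpha_1=-\frac{\gamma H}2+O(Q^{-2}),\quad \sigma_1=1+O(Q^{-2}). \tag{18}$$
Let $h_l=\alpha_l+\sigma_lt_l$. As long as $h_l\ne0$, the form of $q_l$ is preserved, and
$$
\begin{aligned}
a_{l+1}&=h_la_l,& t_{l+1}&=-\kappa H^2/h_l,\\
\alpha_{l+1}&=\alpha_l-\gamma h_l+O(Q^{-2}),\qquad& \sigma_{l+1}&=\sigma_l+O(Q^{-2}).
\end{aligned}\tag{19}
$$
The error terms are uniform for $(h_l,t_l)$ in a bounded set. Indeed, $q_l/a_l$ and $b$ both have first entry one and other entries $O(1/Q)$.

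Set $\zeta_l=(-1)^l(\alpha_l,t_l)$ and
$$G(\alpha,t)=\Big(\gamma(\alpha+t)-\alpha,\ \frac{\kappa H^2}{\alpha+t}\Big).$$
The point $\zeta_*=(\gamma H/2,\kappa H)$ is fixed by $G$, and (18) says that $\zeta_1=\zeta_*+O(Q^{-2})$. The Jacobian at $\zeta_*$ is
$$\begin{bmatrix}\gamma-1&\gamma\\-\kappa&-\kappa\end{bmatrix}.$$
Its characteristic polynomial is $f(z)=z^2-(1-3\kappa)z+\kappa$. We have $0<\kappa<1$, $f(1)=4\kappa>0$ and $f(-1)=2-2\kappa>0$. By the Jury criterion, the Jacobian is Schur stable.

There are therefore a norm and a closed ball $\mathcal B$ centered at $\zeta_*$, both independent of $Q$, on which $G$ is a strict contraction and $\alpha+t\ge3H/4$. When $\zeta_l\in\mathcal B$ and $|\sigma_l-1|$ is small, (19) gives
$$\zeta_{l+1}=G(\zeta_l)+O\big(|\sigma_l-1|+Q^{-2}\big).$$
Choose a constant $\varrho>0$ so small that, for large $Q$, the conditions $\zeta_l\in\mathcal B$ and $|\sigma_l-1|\le\varrho$ imply $\zeta_{l+1}\in\mathcal B$ and $|h_l|\ge H/2$.

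While these conditions hold, (18) and (19) give $|\sigma_{l+1}-1|\le C(l+1)Q^{-2}$. By induction they hold for $1\le l\le l_*=\lfloor cQ^2\rfloor$, with $c$ small. As $H/2=2/w$, we conclude that
$$\|q_l\|\ge(2/w)^l|a_0|/\nu,\qquad 0\le l\le l_*. \tag{20}$$

*Step 4: passing to the network.* The source remains at zero. We claim that, for $0\le l\le l_*$,
$$\xi_{i,l}=(W^l\mathbf 1)_i\,q_l,\qquad\text{and}\qquad \Phi_{i,l}=b\theta_l^\top\ \text{ whenever }(W^l\mathbf 1)_i>0. \tag{21}$$
This holds at $l=0$ by (16). If it holds at $l$, then
$$z_{i,l}=(W^{l+1}\mathbf 1)_i\,q_l,\qquad \xi_{i,l+1}=(A_0+\Phi_{i,l})z_{i,l}.$$
If $(W^{l+1}\mathbf 1)_i=0$, the claim at $l+1$ is immediate.

Otherwise $(W^{l+1}\mathbf 1)_i\ge w^{l+1}$, and $(W^l\mathbf 1)_i>0$ by (1). For large $Q$, (20) gives $\|z_{i,l}\|\ge w|a_0|/\nu\ge\sqrt\varphi$. Thus $N_{i,l}=\|z_{i,l}\|^2$, and the factor $(W^{l+1}\mathbf 1)_i$ cancels in (3). The update is exactly (17), which proves (21).

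If $D_i=\infty$, then $(W^{l_*}\mathbf 1)_i\ge w^{l_*}$. Hence
$$\|\xi_{i,l_*}\|\ge2^{l_*}|a_0|/\nu\ge\exp(cQ^2). \tag{22}$$
The whole construction takes at most $CQ^2/\delta_*^2$ steps. By Step 1 and (6), it keeps $\|\Xi_i\|\le CQ$. Taking $Q=c'\delta_*\sqrt k$ with $c'$ small proves the theorem. ∎

**Proof of Lemma 4.** Take $\delta=0$. For any admissible input, (6) shows that each $\|\Xi_i\|$ is nonincreasing and that $\sum_k\mu_k^2<\infty$. By (7), $y$ is bounded. It follows that
$$\bar\epsilon_k\to0,\qquad \bar\xi_k\to0,\qquad \Xi_{i,k+1}-\Xi_{i,k}\to0. \tag{23}$$

Apply the pulses $u_*\mathbf e_1,\dots,u_*\mathbf e_p$ periodically, separated by $T$ zero samples. Let $\eta_k^\circ=(x_k^\circ,u_k)$, where $x^\circ$ is the periodic response of the source. As $T\to\infty$, the values of $\eta^\circ$ include vectors converging to
$$u_*(0,\mathbf e_j)\quad\text{and}\quad u_*(A_0^lB_0\mathbf e_j,0),\qquad 1\le j\le p,\quad 0\le l<n.$$
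By controllability, we can fix $T$ so that the values of $\eta^\circ$ span $\mathbb R^{n+p}$.

Now $\eta_{i,k}-\eta_k^\circ\to0$. By (23), $\Xi_{i,k}\eta^\circ_{k+l}\to0$ for each fixed $l$. Letting $l$ range over one period gives $\Xi_{i,k}\to0$.

Once the parameter errors are small enough, set $u=0$. They remain small, while $x_0\to0$ and, by (23), $\bar\xi\to0$. ∎

**Proof of Corollary 1.** For each integer $l\ge1$, apply Lemmas 2 and 3 with $j=1$ and disturbance bound $\delta_*/l$. They give a finite pair that steers $\chi=0$ to a state with $\min_i\|\xi_i\|>l$.

The closed-loop map is continuous because $N_i\ge\varphi$. The same pair therefore gives the same strict inequality from a neighborhood of zero. At stage $l$, enter this neighborhood by Lemma 4 and apply that pair. The concatenation has the stated properties, the last because $\Omega$ is invertible. ∎

**Proof of Theorem 4.** The projection is nonexpansive and fixes both the true parameters and the current estimate. It therefore increases neither the parameter error nor the size of an update. So Lemmas 1 and 4 remain valid, and the closed-loop map remains continuous. Also $\|\Xi_i\|\le2R$.

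For finite depth, use the induction of Theorem 1 with $K=R$ and with upper limits in place of maxima. This gives $U_i(R)\le CR^{D_i}$.

On any graph, summing (6) gives
$$\sum_{t=\tau}^{k-1}\mu_t^2\le CR^2+C\delta_*^2(k-\tau).$$
For $\delta_*\le\delta_\circ$, with $\delta_\circ$ independent of $R$, it follows that $\Pi_{\tau,k}\le e^{CR^2}\lambda^{(k-\tau)/2}$. Item 3 now follows from (7).

For large $R$, the projection ball contains the ball of radius $R/2$ about the true parameters. Take $P=c'R$ in Lemmas 2 and 3, or $Q=c'R$ in the proof of Theorem 3, with $c'$ small. Projection is inactive along these trajectories.

For every positive disturbance bound, they produce an error of at least $c_jR^j$ for each fixed $j\le D_i$ and all large $R$, or the error (22), respectively. The constants do not depend on that bound. Repeating them as in Corollary 1 proves all the lower bounds, with $\delta_k\to0$. ∎

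**Proof of Proposition 1.** Start with $x_{0,0}=1/4$ and $\hat B_i=1$. Initialize nodes 1 and 3 identically, and likewise nodes 2 and 4. Write $Z_i=4z_i$, and let $i'$ denote a node in the other pair. Whenever $Z_i\ge0.4$ for all $i$, we have $N_i=z_i^2$, and the unprojected dynamics are
$$\hat A_i^+=1/Z_i,\qquad Z_i^+=0.6\,\hat A_{i'}Z_{i'}+0.4 .$$
Choose the initial estimates so that
$$Z_i\ge3,\quad \hat A_i\in[2,2.5],\qquad Z_{i'}\in[0.4,0.5],\quad \hat A_{i'}\in(0,1/3]. \tag{24}$$
Then
$$Z_{i'}^+\ge1.2Z_i,\quad \hat A_{i'}^+\in[2,2.5],\qquad Z_i^+\in[0.4,0.5],\quad \hat A_i^+\in(0,1/3].$$
So (24) holds again with the pairs exchanged, and projection is never active. The larger $Z$ is at least $3(1.2)^k$. Since $Z_i=1+2.4\,\xi_{i'}$, item 1 follows.

For item 2, the proof of Lemma 1 applies with $N_k$ in place of $N_{i,k}$. If $\|\bar z_t\|\ge M$ for $k_0\le t<k$, then (6) gives
$$\sum_{t=\tau}^{k-1}\mu_t^2\le CR^2+CM^{-2}(k-\tau),\qquad k_0\le\tau\le k.$$
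For a large fixed $M$, (7) then yields $Y_k\le Ce^{CR^2}Y_{k_0}$.

Given $k$, choose the smallest $k_0\le k$ with this property. Either $k_0=0$ or $\|\bar z_{k_0-1}\|<M$. In the second case,
$$x_{i,k_0}=\hat A_{i,k_0-1}z_{i,k_0-1}+\hat B_{i,k_0-1}u_{k_0-1}$$
is bounded independently of $k$, and so is the source state. In both cases $Y_{k_0}$ is bounded independently of $k$. Hence $Y_k$ is bounded. ∎
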